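# Finite-time extinction for a dense set of initial data of the viscous Burgers' equation with memory under open-loop Neumann boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kundu stabilized the viscous Burgers' equation with memory exponentially by Neumann boundary feedback. We study how far exponential decay can be improved towards extinction in finite time, using open-loop Neumann controls at both ends. For every integer $k\ge2$, the initial data whose state and memory can both be brought exactly to rest in finite time form a dense subset of $H^k(0,1)$. More precisely, let $g\in H^k$ be of any size and let $\varepsilon>0$. For all large $T$, some datum within $L^2$-distance $CT^{-k+\varepsilon}$ of $g$ reaches rest by time $T$, along a trajectory obeying an exponential bound independent of $T$. We prove a matching lower bound: under any fixed exponential bound, the exponent $k$ cannot be increased. Moreover, a datum that reaches rest along a bounded trajectory is smooth in $(0,1)$, so the dense set is meagre.

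**MSC Classification (2020):** 93B05, 93D15, 93C20, 35K55, 45K05.

## 1. Introduction.

We consider the following boundary control problem for the viscous Burgers' equation with memory:
$$y_t+yy_x-\nu y_{xx}-\rho\int_0^te^{-\delta(t-\tau)}y_{xx}(x,\tau)\,d\tau=0,\qquad (x,t)\in(0,1)\times(0,\infty),\tag{1.1}$$
$$y_x(0,t)=v_0(t),\qquad y_x(1,t)=v_1(t),\qquad y(x,0)=y_0(x).\tag{1.2}$$
The constants $\nu,\rho,\delta$ are positive, and $v_0,v_1$ are the controls. Convolution terms of this kind arise in viscoelasticity and in heat conduction with fading memory.

For $\rho=0$, Krstic [8] achieved global stabilization with a cubic boundary feedback. For $\rho>0$, Akram and Mitra [1] obtained local stabilization by interior feedback. Bag, Akram and Mohan [2] locally stabilized a Burgers–Huxley equation with memory by Dirichlet feedback. Our starting point is the work of Singh and Kundu [15]. Their Neumann feedback drives every compatible $H^3$ datum to a constant $w_d\ge0$ at the rates $\alpha<\frac12\min\{\nu,\delta,c_0+w_d,c_1+w_d\}$, where $c_0,c_1$ are the gains.

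The strongest possible improvement would be to reach the equilibrium in finite time and stay there. For linear equations, the known results with a fixed control region point against this. Ivanov and Pandolfi [7] showed that heat equations with memory are not controllable to rest. Guerrero and Imanuvilov [5] and Halanay and Pandolfi [6] showed that some data cannot even be made to hit zero, although approximate controllability holds [6]. The obstruction is that the memory retains singularities of the datum [16, 17]. Positive results are known for moving control regions [4, 12].

The linearization of (1.1) is a structurally damped wave equation with lower order terms. For the model equation without these terms, Rosier and Rouchon [14] proved approximate boundary controllability and disproved spectral controllability. We know of no earlier density result for the data of (1.1) that can be brought to rest.

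This article has two aims: to construct many such data, and to show that the construction cannot be essentially improved. Put $\omega=\delta+\rho/\nu$, and let $k\ge2$ be an integer. Our contributions are the following.

- The data that open-loop controls can bring to rest in finite time are dense in $H^k(0,1)$. For large $T$, rest at time $T$ is obtained by changing a given $H^k$ datum by $O(T^{-k+\varepsilon})$ in $L^2$. The state and the controls stay below $Me^{-\alpha t}$, where $\alpha<\omega$ is prescribed and $M$ is independent of $T$ (Theorem 3.1).
- For each fixed $T>0$ and $g\in H^k$, the datum $\lambda g$ can be brought to rest at time $T$ after a change of size $o(\lambda)$ in $H^k$, as $\lambda\downarrow0$ (Theorem 3.2).
- A datum that reaches rest along a bounded trajectory is smooth in $(0,1)$. Under a fixed exponential bound on the trajectories, approximation of $g$ at order $T^{-m}$ forces $g\in H^{m'}_{\rm loc}$ for all $m'<m$ (Theorem 4.1). Hence the exponent $k$ is optimal (Example 4.1).

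We write $\|\cdot\|_l$ for the $H^l$ norm and $\|\cdot\|$ for the $L^2$ norm, on $(0,1)$, on $\mathbb R$ or on $\mathbb T=\mathbb R/2\pi\mathbb Z$. On $\mathbb T$, $\Pi_N$ is the projection onto the Fourier modes $|n|\le N$. The letters $C,c$ denote positive constants that may change from line to line. Two standard inequalities will be used.

- **Product inequality.** For $l\ge0$,
$$\|fg\|_l\le C\big(\|f\|_\infty\|g\|_l+\|g\|_\infty\|f\|_l\big).\tag{1.3}$$
- **Turán's inequality [13].** For each nonempty open arc $\mathcal O\subset\mathbb T$ there is $C$ such that every trigonometric polynomial $f$ of degree at most $J$, $J\ge1$, satisfies
$$\|f\|\le e^{CJ}\|f\|_{L^2(\mathcal O)}.\tag{1.4}$$

Every constant $w_d\in\mathbb R$ is a steady state of (1.1). Set $w=y-w_d$ and $p=\int_0^te^{-\delta(t-\tau)}w\,d\tau$. The memory variable of [15] is $z=p_x$, and the problem becomes
$$w_t-\nu w_{xx}+w_dw_x+\tfrac12(w^2)_x=\rho p_{xx},\qquad p_t+\delta p=w,\qquad (w,p)(0)=(w_0,0),\tag{1.5}$$
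$$w_x(0,t)=v_0(t),\qquad w_x(1,t)=v_1(t).\tag{1.6}$$
Solutions in $C([0,\infty);H^2(0,1))$ are unique. Indeed, for the difference of two solutions both $w_x$ and $z$ vanish at the ends, so Grönwall's inequality applies to $\|w\|^2+\rho\|z\|^2$.

A *trajectory* is a distributional solution $w\in C([0,\infty);L^2(0,1))$ of (1.5) that is bounded on bounded time intervals. No boundary condition is imposed, so our lower bounds apply however the controls are generated. Let $\mathcal N_T$ be the set of initial values of trajectories satisfying
$$w(t)=0\quad\text{and}\quad z(t)=0\qquad\text{for all }t\ge T.\tag{1.7}$$
Let $\mathcal N_T(M,\alpha)$ be the subset for which the trajectory can be chosen with $\|w(t)\|_\infty\le Me^{-\alpha t}$ for all $t\ge0$.

Section 2 contains the linear constructions. Section 3 brings the nonlinear equation to rest. Section 4 proves the lower bounds, and Section 5 closes with some open questions.

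## 2. The Linearized System.

In this section we separate the parabolic modes from the slow modes created by the memory, and control each family. Define
$$\mathcal Lp=(\partial_t+\delta)(\partial_t+w_d\partial_x)p-\nu(\partial_t+\omega)p_{xx}.$$
Then (1.5) reads $\mathcal Lp=-ww_x$ with $w=p_t+\delta p$.

The characteristic equation of $\mathcal L$ is
$$(s+\delta)(s+iw_d\xi)+\nu\xi^2(s+\omega)=0.\tag{2.1}$$
For complex $|\xi|\ge\xi_0$, with $\xi_0$ large, Rouché's theorem gives exactly one root $s(\xi)$ in $|s+\omega|<1$. It is holomorphic in $\xi$. Let $r(\xi)$ be the other root. Put $\ell=1$ if $w_d\ne0$ and $\ell=2$ if $w_d=0$. From (2.1),
$$c|\xi|^{-\ell}\le|s(\xi)+\omega|\le C|\xi|^{-\ell},\qquad r(\xi)=-\nu\xi^2+O(|\xi|).\tag{2.2}$$

If $\mathcal Lp=F$ and $w=p_t+\delta p$, the quantities $S=\hat w-(\delta+r)\hat p$ and $R=\hat w-(\delta+s)\hat p$ satisfy
$$S_t=sS+\hat F,\qquad R_t=rR+\hat F,\qquad \hat p=\frac{S-R}{s-r}.\tag{2.3}$$
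When $p(0)=0$ we have $S(0)=R(0)=\hat w_0$. With $*$ denoting convolution in time, it follows that
$$\hat w=K\hat w_0+K*\hat F,\qquad \hat p=K^0\hat w_0+K^0*\hat F,\tag{2.4}$$
$$K=\frac{(\delta+s)e^{st}-(\delta+r)e^{rt}}{s-r},\qquad K^0=\frac{e^{st}-e^{rt}}{s-r}.$$

Until the end of Section 3 we work on $\mathbb T\supset[0,1]$. A source is called *exterior* if it vanishes on $[0,1]$. Such a source does not affect the equation in $(0,1)$, and the Neumann controls will be obtained as traces.

Fix an integer $k\ge2$, $\alpha\in[3\omega/4,\omega)$ and $\theta\in(0,1/4]$, and set
$$\gamma=\frac{\theta(\omega-\alpha)}{100},\qquad \beta=\omega+2\gamma\le2\alpha.$$
Write $s_n=s(n)$ and $r_n=r(n)$. Choose an integer $N_0\ge\xi_0$ such that
$$|s_n+\omega|\le\min\{\gamma,1\},\qquad \operatorname{Re}r_n\le-\nu n^2/2\qquad(|n|>N_0).$$

For a state $X=(w,p)$ let $\|X\|_*=\|w\|_{k+2}+\|p\|_{k+2}$. Its *slow part* $S$ is the function with Fourier coefficients $S_n$, $|n|>N_0$. Its *remaining part* $Y$ is the state with the same modes $|n|\le N_0$, the same $R_n$ for $|n|>N_0$, and zero slow part. By (2.2) and (2.3), $\|X\|_*$ is equivalent to $\|Y\|_*+\|S\|_k$.

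The two parts evolve independently. Since $|n|e^{-\nu n^2t/2}\le Ct^{-1/2}$, we have
$$\|Y(t)\|_*\le C\Big(\|Y(t_0)\|_*+\sup_{[t_0,t]}\|F\|_{k+1}\Big),\qquad 0\le t-t_0\le1.\tag{2.5}$$
All constructions below commute with complex conjugation, so real data give real solutions.

The first lemma is the Lebeau–Robbiano iteration [10] applied to $Y$. Treating a parabolic branch separately in this way is familiar from parabolic-transport systems [3].

**Lemma 2.1.** *There is $C_0$ with the following property. For $0<\tau\le1$ and each $Y_0$, there is an exterior source $u$, linear in $Y_0$, which steers $Y$ from $Y_0$ to zero in time $\tau$, with*
$$\|u(t)\|_{k+1}+\|Y(t)\|_*\le e^{C_0/\tau}\|Y_0\|_*.$$

*Proof.* Fix a smooth exterior function $\chi\ge0$, not identically zero. For a trigonometric polynomial $f$ of degree at most $J$, put $\mathcal E_Jf=\chi(\Pi_J\chi\Pi_J)^{-1}f$. Then $\Pi_J\mathcal E_Jf=f$, and (1.4) gives $\|\mathcal E_Jf\|_{k+1}\le e^{CJ}\|f\|$.

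Divide $[0,\tau]$ into consecutive intervals of lengths $2\tau_i$, where $\tau_i=2^{-i-1}\tau$, $i\ge1$. Let $J_i=\lceil A/\tau_i\rceil$ with $A\ge N_0$, and let $y_i$ be the norm of $Y$ at the start of the $i$th interval.

On the first half of this interval, take the free evolutions of $\hat p_n$ for $|n|\le N_0$ and of $R_n$ for $N_0<|n|\le J_i$. Multiply them by a fixed smooth cutoff passing from $1$ to $0$, rescaled to length $\tau_i$. The resulting functions solve the equations with a source $f$ satisfying $\|f\|\le C\tau_i^{-2}y_i$. Apply $u=\mathcal E_{J_i}f$. This annihilates the modes $|n|\le J_i$ of $Y$, and (2.5) gives
$$\|u\|_{k+1}+\|Y\|_*\le e^{C_1J_i}y_i,$$
with $C_1$ independent of $A$.

On the second half take $u=0$. If $A$ is large, then
$$y_{i+1}\le Ce^{C_1J_i-\nu J_i^2\tau_i/2}y_i\le e^{-3C_1J_i}y_i.$$
Since $J_{i+1}\le2J_i$, the source and the state on interval $i+1$ are at most $Ce^{-C_1J_i}y_1$, which tends to zero. The first interval contributes at most $e^{C_0/\tau}y_1$. ∎

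Next we allow a source that vanishes rapidly at the final time, following the source term method of Liu, Takahashi and Tucsnak [11]. For an integer $L\ge3$, put $B=24C_0$ and
$$\zeta(t)=e^{-B/(L-t)},\qquad \|G\|_{\mathcal G}=\operatorname*{ess\,sup}_{0<t<L}\,e^{\beta t}\zeta(t)^{-2}\|G(t)\|_{k+1}.$$

**Lemma 2.2.** *For each $(Y_0,G)$ there are an exterior source $u$ and a solution $V=(w,p)$ of $\mathcal Lp=u+G$ on $[0,L]$, both linear in $(Y_0,G)$, such that the remaining part of $V(0)$ is $Y_0$. If $S^V$ is the slow part of $V$, then*
$$\|V(t)\|_*+\|S^V(t)\|_{k+1}\le Ce^{-\beta t}\zeta(t)\big(\|Y_0\|_*+\|G\|_{\mathcal G}\big),$$
*with $C$ independent of $L$. The value $S^V(0)$ is not prescribed.*

*Proof.* Normalize $\|Y_0\|_*+\|G\|_{\mathcal G}=1$. Put $t_j=j$ for $0\le j\le L-1$, and afterwards $L-t_{j+1}=\frac34(L-t_j)$. On $[t_j,t_{j+1}]$ use the source given by Lemma 2.1 for $Y(t_j)$. By linearity, $Y(t_{j+1})$ is the response to $G$ alone on that interval. Hence (2.5) gives
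$$\|Y(t_{j+1})\|_*\le Ce^{-\beta t_j}\zeta(t_j)^2.$$

We claim that
$$\|u(t)\|_{k+1}+\|Y(t)\|_*\le Ce^{-\beta t}\zeta(t).$$
For $t\le L-3/4$ this follows from Lemma 2.1, because the intervals have length at least $1/4$ and $\zeta$ is bounded below. For $j\ge L-1$, put $d=L-t_j$. The interval $[t_{j+1},t_{j+2}]$ has length $3d/16$, so on it the left side is at most
$$Ce^{-\beta L}\exp\Big(\frac{16C_0}{3d}-\frac{2B}{d}\Big)=Ce^{-\beta L}\zeta(t_{j+2}).$$
This proves the claim.

Finally, solve for the slow part backwards in time:
$$S_n^V(t)=-\int_t^Le^{s_n(t-\tau)}(\hat u_n+\hat G_n)(\tau)\,d\tau.$$
The stated bound follows because $|e^{s_n(t-\tau)}|\le e^{(\omega+\gamma)(\tau-t)}$, $\beta>\omega+\gamma$, and $\zeta$ is decreasing. ∎

The next lemma is the main linear step. It switches off a slow mode, up to a very small error inside $[0,1]$. Power series in $x$ with Gevrey coefficients come from the flatness method [9]. Here the recursion for the coefficients has a pole at $-\omega$, which we cancel to a high order $D$.

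**Lemma 2.3.** *Let $N$ be sufficiently large and $D=\lceil N^{1+\theta}\rceil$. For $N_0<|n|\le N$ there is $P_n\in C^\infty(\mathbb T\times\mathbb R)$ such that*
$$P_n=e^{s_nt+inx}\quad(t\le0),\qquad P_n=0\quad(t\ge1),\qquad \mathcal LP_n=u_n+e_n.$$
*Here $u_n$ is exterior, both $u_n$ and $e_n$ vanish for $t\notin[0,1]$, and for $0\le t\le1$,*
$$\|(\partial_tP_n+\delta P_n,\,P_n)\|_*\le D^{4D},\qquad \|e_n\|_{k+1}\le D^{-\theta D/3}.\tag{2.6}$$

*Proof.* Put $\kappa=\rho/\nu$ and $\sigma_n=s_n+\omega$. Note that
$$e^{\omega t}\mathcal Le^{-\omega t}=(\partial_t-\kappa)(\partial_t-\omega+w_d\partial_x)-\nu\partial_t\partial_x^2.\tag{2.7}$$
Define Laurent polynomials in $\sigma$ by $q_0=1$, $q_1=in$ and
$$\nu\sigma q_{j+2}=(\sigma-\kappa)\big((\sigma-\omega)q_j+w_dq_{j+1}\big).\tag{2.8}$$
Let $|q|$ denote the sum of the moduli of the coefficients of $q$. By induction, $|q_j|\le NC^j$, and all exponents occurring in $q_j$ lie in $[-j/\ell,\,j/2]$. By (2.1), $q_j(\sigma_n)=(in)^j$.

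Put $\tilde q_j=(\sigma/\sigma_n)^Dq_j$. Let $\pi_j$ be the polynomial obtained from $\tilde q_j$ by replacing each negative power $\sigma^{-l}$ with the number $\sigma_n^{-l}$. Then $\pi_j(\sigma_n)=(in)^j$, and $\pi_j=\tilde q_j$ for $j\le D$.

A replaced power satisfies $D+l\le j/\ell$, and $1\le|\sigma_n|^{-1}\le CN^\ell$ by (2.2). Thus $\pi_j-\tilde q_j$ contains no positive powers, and
$$|\pi_j-\tilde q_j|\le(CN)^{j+1}.$$
Since the $\tilde q_j$ satisfy (2.8), the polynomials
$$d_j=(\sigma-\kappa)\big((\sigma-\omega)\pi_j+w_d\pi_{j+1}\big)-\nu\sigma\pi_{j+2}$$
have the properties
$$\deg d_j\le2,\qquad |d_j|\le(CN)^{j+3},\qquad d_j=0\quad(j\le D-2).\tag{2.9}$$

Fix a Gevrey function $\varphi$ of order $3/2$, equal to $1$ for $t\le0$ and to $0$ for $t\ge1$. Put $\phi=\varphi e^{\sigma_nt}$, so that $|\phi^{(l)}|\le C^{l+1}(l!)^{3/2}$ on $[0,1]$, uniformly in $n$. For $|x|\le2$, define
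$$\tilde P(x,t)=e^{-\omega t}\sum_{j\ge0}\frac{x^j}{j!}\,\pi_j(\partial_t)\phi(t).$$
The degree of $\tilde q_j$ is at most $D+j/2$, and $|\tilde q_j|\le C^{D+j}N^{2D+1}$. Hence, for each fixed $l$ and $0\le t\le1$,
$$|\partial_t^l\pi_j(\partial_t)\phi|\le C_l^{D+j}N^{2D+1}(D!)^{3/2}(j!)^{3/4}+C_l(CN)^{j+1}.$$
The series therefore converges with all its derivatives. On $[-2,2]\times[0,1]$, any fixed derivative of $\tilde P$ is bounded by $C^DD^{7D/2}$. Moreover, $\tilde P=e^{s_nt+inx}$ for $t\le0$, and $\tilde P=0$ for $t\ge1$.

By (2.7),
$$\mathcal L\tilde P=e^{-\omega t}\sum_j\frac{x^j}{j!}\,d_j(\partial_t)\phi.$$
So (2.9) gives, for large $N$ and $0\le t\le1$,
$$\|\mathcal L\tilde P(t)\|_{C^{k+1}[-2,2]}\le CN^3\sum_{j\ge D-1}\frac{(CN)^j}{j!}\le CN^3\Big(\frac{CN}{D}\Big)^{D-1}.$$

Choose $\chi\in C_c^\infty(-2,2)$ equal to $1$ near $[0,1]$, and set
$$P_n=\chi\tilde P+(1-\chi)\varphi(t)e^{s_nt+inx},\qquad e_n=\chi\mathcal L\tilde P,\qquad u_n=\mathcal LP_n-e_n.$$
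Then $u_n$ is exterior. Since $N/D\le D^{-\theta/2}$ for large $N$, the bounds above imply (2.6). ∎

## 3. Finite-Time Extinction.

This section treats the nonlinear equation. We first let the solution evolve freely on $\mathbb T$ until it is small. We then bring it to rest, provided its high slow modes have certain values. A small change of the initial datum will produce those values.

**Lemma 3.1.** *Let $w_0$ range over a bounded set of mean-zero functions in $H^k(\mathbb T)$. Then (1.5) on $\mathbb T$ has a unique solution $w\in C([0,\infty);H^k)$, and*
$$\|w(t)\|_{k+\mu}\le Ct^{-\mu/2}e^{-ct}\quad\big(\mu=0,\tfrac12,1,\tfrac32,2\big),\qquad \|p(t)\|_{k+2}\le Ce^{-ct}.$$
*On each bounded time interval, the difference of two solutions satisfies bounds of the same form multiplied by the $H^k$ distance between their data.*

*Proof.* The means of $w$ and $p$ remain zero. For $n\ne0$, the multipliers in (2.4) satisfy
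$$|K(t,n)|\le Ce^{-ct}\big(e^{-cn^2t}+n^{-2}\big),\qquad |K^0(t,n)|\le Ce^{-ct}n^{-2}.$$
For large $|n|$ this follows from (2.2). For each remaining $n$, it follows from the exponential decay of $|\hat w_n|^2+\rho n^2|\hat p_n|^2$ under the linear flow. Thus $K(t)$ gains $\mu\in[0,2]$ derivatives with norm at most $Ct^{-\mu/2}e^{-ct}$. A contraction argument in (2.4) gives local existence and uniqueness.

Let $E_j=\|\partial_x^jw\|^2+\rho\|\partial_x^{j+1}p\|^2$. Then
$$E_0'+2\nu\|w_x\|^2+2\rho\delta\|p_x\|^2=0,$$
so $\int\|w\|_\infty^2\,dt\le C$. By (1.3) and Young's inequality,
$$E_k'+\nu\|\partial_x^{k+1}w\|^2+2\rho\delta\|\partial_x^{k+1}p\|^2\le C\|w\|_\infty^2E_k.$$
The inequalities of Poincaré and Grönwall give global existence and the case $\mu=0$.

Suppose the estimate holds for some $\mu\le3/2$. By (1.3),
$$\|ww_x\|_{k+\mu-1}\le Ct^{-\mu/2}e^{-ct}.\tag{3.1}$$
In (2.4), gain $\mu+1/2$ derivatives on $w_0$ and $3/2$ derivatives on the source. This proves the estimate for $\mu+1/2$. The bound on $p$ follows from (3.1) with $\mu=1$.

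For differences, the case $\mu=0$ follows from (2.4) and Grönwall's inequality with kernel $(t-\tau)^{-1/2}$. The same induction then applies. ∎

**Lemma 3.2.** *There are $c_*,C>0$ with the following property. Let $N,D$ be as in Lemma 2.3, and let $L\ge3$ be an integer such that*
$$e^{3\gamma L}D^{-\theta D/3}\le c_*.\tag{3.2}$$
*Put $A=1+e^{-(\omega-\alpha)L/2}D^{4D}$. For each state $X_1$ with $\|X_1\|_*\le c_*A^{-2}$, there is a solution $X=(w,p)$ of $\mathcal Lp=-ww_x+u$ on $[0,L]$, with $u$ exterior, such that:*

*(i) $X(L)=0$ and $\|X(t)\|_*\le CAe^{-\alpha t}\|X_1\|_*$;*

*(ii) $X(0)$ differs from $X_1$ only in the slow coordinates $S_n$ with $|n|>N$;*

*(iii) these coordinates of $X(0)$ are the Fourier coefficients of a function $\Phi(X_1)$, where $\Phi(0)=0$ and*
$$\|\Phi(X_1)-\Phi(X_1')\|_{k+1}\le C\|X_1-X_1'\|_*.$$

*Proof.* Let $Y_1,S_1$ be the two parts of $X_1$. Given $G$, take $V$ from Lemma 2.2 for $(Y_1,G)$. Define
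$$b=\Pi_N\big(S_1-S^V(0)\big),\qquad p^b(x,t)=\sum_{N_0<|n|\le N}\frac{\hat b_n\,e^{s_n(L-2)}}{s_n-r_n}\,P_n(x,t-L+2),$$
and let $X^b=(p_t^b+\delta p^b,\,p^b)$.

For $t\le L-2$, $X^b$ is the free linear solution with $Y=0$ and initial slow part $b$. For $t\ge L-1$ it is zero. We have $\mathcal Lp^b=u^b+e^b$, where $u^b$ is exterior and $e^b$ is supported in $L-2\le t\le L-1$. On $[0,L-1]$ we have $\zeta\ge e^{-B}$. Since $\gamma\le(\omega-\alpha)/2$, (2.6) and (3.2) give
$$\|X^b(t)\|_*\le CAe^{-\alpha t}\zeta(t)\|b\|_k,\qquad \|e^b\|_{\mathcal G}\le Ce^{(\beta-\omega+\gamma)L}D^{-\theta D/3}\|b\|_k\le Cc_*\|b\|_k.$$

Set $X=(w,p)=V+X^b$. Both $X$ and $e^b$ are linear in $(X_1,G)$. With $\varrho=\|X_1\|_*+\|G\|_{\mathcal G}$, we obtain
$$\|X(t)\|_*\le CAe^{-\alpha t}\zeta(t)\varrho,\qquad \|e^b\|_{\mathcal G}\le Cc_*\varrho.\tag{3.3}$$
By construction $X(L)=0$, and (ii) holds. Up to an exterior source, $\mathcal Lp=G+e^b$. It therefore remains to solve
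$$G=\Gamma(X_1,G):=-e^b-ww_x.$$

Since $2\alpha\ge\beta$, (1.3) and (3.3) show that $ww_x$ is given by a bilinear map of $(X_1,G)$ into $\mathcal G$, of norm at most $CA^2$. Hence, on the set where $\|X_1\|_*$ and $\|G\|_{\mathcal G}$ are at most $c_*A^{-2}$, the map $\Gamma$ has Lipschitz constant at most $Cc_*$. Choose $c_*$ so that this is at most $1/2$.

As $\Gamma(0,0)=0$, the contraction theorem gives a fixed point $G(X_1)$. It is $1$-Lipschitz in $X_1$ and vanishes at $X_1=0$. Now (3.3) gives (i), and Lemma 2.2 gives (iii) with $\Phi(X_1)=S^V(0)$. ∎

Combining the two lemmas yields the main result.

**Theorem 3.1.** *Let $\nu,\rho,\delta>0$ and $w_d\in\mathbb R$. Let $k\ge2$ be an integer, $g\in H^k(0,1)$, $0<\alpha<\delta+\rho/\nu$ and $0<\varepsilon\le1$. There are constants $M,T_0$ such that for every $T\ge T_0$ one can find $w_0^T\in H^k(0,1)$ and continuous controls $v_0,v_1$ with the following properties.*

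*(i) The problem (1.5)–(1.6) with datum $w_0^T$ has a solution $w\in C([0,\infty);H^k)$, and $w,z,v_0,v_1$ vanish for $t\ge T$.*

*(ii) $\|w(t)\|_k+|v_0(t)|+|v_1(t)|\le Me^{-\alpha t}$ for all $t\ge0$.*

*(iii) $\|w_0^T-g\|\le MT^{-k+\varepsilon}$, and $\|w_0^T-g\|_k\to0$ as $T\to\infty$.*

*In particular, the data that can be brought to rest in finite time are dense in $H^k(0,1)$.*

*Proof.* We may assume $\alpha\ge3\omega/4$. Take $\theta=\varepsilon/(2k)$, and extend $g$ to a mean-zero function in $H^k(\mathbb T)$. By Lemma 3.1 there is $T_1$ such that every free solution with mean-zero datum $\|w_0\|_k\le\|g\|_k+1$ satisfies $\|X(T_1)\|_*\le c_*/4$.

For large $N$, put
$$L=\Big\lceil\frac{8D\log D}{\omega-\alpha}\Big\rceil.$$
Then $A\le2$. Also $e^{3\gamma L}\le CD^{0.24\,\theta D}$, so (3.2) holds. Thus Lemma 3.2 applies to all these states $X(T_1)$, with constants independent of $N$.

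Consider the data
$$w_0=\Pi_Ng+h,\qquad \Pi_Nh=0,\qquad \|h\|_k\le1,$$
and let $X=(w,p)$ be the free solution. For $|n|>N$, (2.3) gives
$$S_n(T_1)=e^{s_nT_1}\Big(\hat h_n-\int_0^{T_1}e^{-s_nt}\,\widehat{ww_x}(n,t)\,dt\Big).$$
Hence $X(T_1)$ equals the initial state of the solution supplied by Lemma 3.2 exactly when $h=\Psi(h)$. Here $\Pi_N\Psi(h)=0$ and, for $|n|>N$,
$$\widehat{\Psi(h)}_n=\int_0^{T_1}e^{-s_nt}\,\widehat{ww_x}(n,t)\,dt+e^{-s_nT_1}\,\widehat{\Phi(X(T_1))}_n.\tag{3.4}$$

The multipliers in (3.4) are bounded uniformly in $n$. By Lemma 3.1, (3.1) with $\mu=3/2$, and Lemma 3.2(iii), $\Psi$ is bounded and Lipschitz into $H^{k+1/2}$, uniformly in $N$. Its values contain only frequencies above $N$. As a map into $H^k$, it therefore has size and Lipschitz constant at most $CN^{-1/2}$. For large $N$ it has a fixed point $h$, with $\|h\|_k\le CN^{-1/2}$.

For this $h$, follow the free solution on $[0,T_1]$, then the solution of Lemma 3.2 for a time $L$, and continue by zero. The states match at both junctions, and the source is exterior. The restriction to $(0,1)$ thus solves (1.5)–(1.6) with $v_0=w_x(0,\cdot)$ and $v_1=w_x(1,\cdot)$. These traces are continuous because $k\ge2$. Estimate (ii) follows from Lemmas 3.1 and 3.2(i), since $T_1$ is fixed.

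Finally, $T_1+L\le N^{1+2\theta}$ for large $N$. Choosing $N=\lfloor T^{1/(1+2\theta)}\rfloor$ gives (i). Moreover, on $\mathbb T$,
$$\|w_0-g\|_k\le\|g-\Pi_Ng\|_k+CN^{-1/2},\qquad \|w_0-g\|\le N^{-k}\|w_0-g\|_k.$$
Since $k/(1+2\theta)\ge k-\varepsilon$, this proves (iii). ∎

For small data, no waiting time is needed.

**Theorem 3.2.** *Let $T>0$, let $k\ge2$ be an integer, and let $g\in H^k(0,1)$. For all sufficiently small $\lambda>0$ there is $w_0^\lambda\in H^k(0,1)$ that continuous Neumann controls bring to rest at time $T$, with*
$$\|w_0^\lambda-\lambda g\|_k=o(\lambda)\qquad(\lambda\downarrow0).$$
*In particular, $\mathcal N_T\neq\{0\}$ for every $T>0$.*

*Proof.* For $a>0$, the function $aw(x,at)$ solves (1.5) with parameters $(a\nu,a^2\rho,a\delta,aw_d)$. So we may assume $T=4$. Fix any admissible $\alpha,\theta$, extend $g$ as before, and take $T_1=1$, $L=3$. Then (3.2) holds for large $N$.

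Fix such an $N$, and consider $w_0=\lambda\Pi_Ng+h$ with $\Pi_Nh=0$ and $\|h\|_k\le\lambda$. Comparison with the zero solution in Lemma 3.1 gives $\|X(1)\|_*\le C\lambda$. Hence Lemma 3.2 applies when $\lambda$ is small, depending on $N$.

The map (3.4) now has size at most $CN^{-1/2}\lambda$ and Lipschitz constant at most $CN^{-1/2}$, with $C$ independent of $N$. If $N$ was chosen large enough, it has a fixed point. This gives a datum that reaches rest at time $4$, with
$$\lambda^{-1}\|w_0-\lambda g\|_k\le\|g-\Pi_Ng\|_k+CN^{-1/2}.$$
Letting $N\to\infty$ sufficiently slowly as $\lambda\downarrow0$ completes the proof. ∎

## 4. Lower Bounds.

We now show that the change of datum in Theorem 3.1 is in general unavoidable, and that its order is optimal. The trajectories satisfy no boundary condition, so we localize them and work on $\mathbb R$.

In this section $\alpha$ and $\theta$ are arbitrary positive numbers. Let $Q_\lambda$ be the Fourier projection onto $|\xi|\ge\lambda$. Fix $\mu\in\big(\frac1{1+\theta},1\big)$. A *cutoff* is a compactly supported Gevrey function of order $1/\mu$ with values in $[0,1]$. Its Fourier transform is $O(e^{-c|\xi|^\mu})$.

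Fix a cutoff $\psi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. For a symbol $E$, let $E_\lambda$ be the operator with multiplier $(1-\psi(\xi/\lambda))E(\xi)$. Put
$$\Sigma=\{\xi\in\mathbb C:\ |\operatorname{Re}\xi|>\xi_0,\ |\operatorname{Im}\xi|<|\operatorname{Re}\xi|/2\}.$$

**Lemma 4.1.** *Let $\chi$ be a cutoff supported in $(0,1)$, and let $\lambda\ge2\xi_0$.*

*(i) $\|Q_{4\lambda}(fg)\|\le C\big(\|f\|_\infty\|Q_\lambda g\|+\|g\|_\infty\|Q_\lambda f\|\big)$.*

*(ii) $\|Q_{2\lambda}(\chi f)\|_l\le C\|Q_\lambda f\|_l+Ce^{-c\lambda^\mu}\|f\|_{-1}$ for $l=0,-1$.*

*(iii) Let $E$ be bounded and holomorphic on $\Sigma$. If $H$ is supported in $[0,1]$ at distance at least $d>0$ from $\operatorname{supp}\chi$, then*
$$\|\chi E_\lambda H\|\le C_d\,e^{-c_d\lambda^\mu}\sup_\Sigma|E|\;\|H\|_{-1}.$$

*Proof.* (i) Let $f_1,g_1$ be obtained from $f,g$ by the multiplier $\psi(\xi/\lambda)$. Then $Q_{4\lambda}(f_1g_1)=0$ and $\|f_1\|_\infty\le C\|f\|_\infty$. Now use $fg-f_1g_1=(f-f_1)g+f_1(g-g_1)$.

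(ii) Split $f=Q_\lambda f+(1-Q_\lambda)f$. At frequencies $|\xi|\ge2\lambda$, the transform of $\chi(1-Q_\lambda)f$ involves only the values of $\hat\chi$ outside $(-\lambda,\lambda)$.

(iii) Normalize $\sup_\Sigma|E|=1$. By Cauchy's estimates and Leibniz' rule, the $j$th derivative of the multiplier is at most $C^{j+1}(j!)^{1/\mu}|\xi|^{-j}$, and it vanishes for $|\xi|<\lambda$. Integrate by parts $j\ge3$ times. For $d/2\le|x|\le2$, the convolution kernel and its first derivative are then at most $C_d^{j+1}(j!)^{1/\mu}\lambda^{2-j}$. Take $j=\max\{3,\lfloor c_d\lambda^\mu\rfloor\}$ with $c_d$ small, and pair the kernel with $H$. ∎

The next lemma says that a datum reaching rest by time $T$ has almost no interior oscillation at frequencies above $T^{1+\theta}$.

**Lemma 4.2.** *Let $M,\alpha,\theta>0$, let $m\ge1$ be an integer, and let $I\subset(0,1)$ be a compact interval. There are a cutoff $\chi$, supported in $(0,1)$ and equal to $1$ on $I$, and a constant $C$ such that*
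$$\|Q_\Lambda(\chi w_0)\|\le C\Lambda^{-m}$$
*whenever $T\ge1$, $w_0\in\mathcal N_T(M,\alpha)$ and $\Lambda\ge T^{1+\theta}$.*

*Proof.* We may assume that $\Lambda$ is large. After decreasing $\alpha$, we may also assume that $\omega=(n_0+1)\alpha$ for an integer $n_0\ge0$.

Put $J=n_0+2m+2$. Choose cutoffs $\chi_0,\tilde\chi_0,\chi_1,\tilde\chi_1,\dots,\chi_J$ supported in $(0,1)$, each equal to $1$ near the support of the next, with $\chi=\chi_J$ equal to $1$ on $I$. Let $w$ be a trajectory as in the definition of $\mathcal N_T(M,\alpha)$. Set $\Lambda_j=32^{j-J}\Lambda$ and
$$a_j(t)=\|Q_{\Lambda_j}(\chi_jw(t))\|,\qquad b_j=\|Q_{\Lambda_j}(\chi_jw_0)\|_{-1},\qquad A_j(\eta)=\int_0^Te^{\eta t}a_j(t)\,dt.$$
We write $\epsilon_\Lambda$ for any quantity bounded by $Ce^{CT-c\Lambda^\mu}$. Since $T\le\Lambda^{1/(1+\theta)}$, such a quantity decays faster than every power of $\Lambda$, uniformly in $T$.

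*Step 1: localization.* Fix $j<J$, and write $\tilde\chi=\tilde\chi_j$ and $\lambda=8\Lambda_j$. Then $\mathcal L(\tilde\chi p)=f_x+H$ on $\mathbb R$, where
$$f=-\tfrac12\tilde\chi(\chi_jw)^2,\qquad H=\tilde\chi'\big(\tfrac12w^2+w_dw\big)-2\tilde\chi'(\nu w+\rho p)_x-\tilde\chi''(\nu w+\rho p).$$
Since $|w|\le M$ and $|p|\le M/\delta$, we have $\|H\|_{-1}\le C$. The support of $H$ is separated from that of $\chi_{j+1}$. Parts (i) and (ii) of Lemma 4.1 give
$$\|Q_\lambda f(t)\|\le Ce^{-\alpha t}a_j(t)+\epsilon_\Lambda,\qquad \|Q_\lambda(\tilde\chi w_0)\|_{-1}\le Cb_j+\epsilon_\Lambda.\tag{4.1}$$

Let $W(t)$ be obtained from $\tilde\chi w(t)$ by the multiplier $1-\psi(\xi/\lambda)$. The difference $\tilde\chi w-W$ has frequencies below $2\lambda$, and $\Lambda_{j+1}=4\lambda$. So Lemma 4.1(ii) yields
$$a_{j+1}(t)\le\|\chi_{j+1}W(t)\|+\epsilon_\Lambda,\qquad b_{j+1}\le\|\chi_{j+1}W(0)\|_{-1}+\epsilon_\Lambda.\tag{4.2}$$

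*Step 2: a forward estimate.* By (2.4),
$$W(t)=K_\lambda(t)\tilde\chi w_0+\int_0^tK_\lambda(t-\tau)(f_x+H)(\tau)\,d\tau.$$
For $\xi_0$ large, (2.2) shows that $K(t,\cdot)$ is holomorphic and bounded on $\Sigma$, uniformly in $t\ge0$. By Lemma 4.1(iii), $H$ contributes only $\epsilon_\Lambda$ to $\chi_{j+1}W$.

For real $|\xi|\ge\lambda$ and $t\le T\le\Lambda$, (2.2) also gives
$$(1+|\xi|)\,|K(t,\xi)|\le\mathsf k(t):=C\big(t^{-1/2}e^{-c\Lambda^2t}+\Lambda^{-1}e^{-\omega t}\big).$$
Using (4.1) and (4.2), we find
$$a_{j+1}(t)\le C\,\mathsf k(t)(b_j+\epsilon_\Lambda)+C\int_0^t\mathsf k(t-\tau)e^{-\alpha\tau}a_j(\tau)\,d\tau+\epsilon_\Lambda.$$
For $\eta\le\omega-\alpha$ we have $\int_0^Te^{\eta t}\mathsf k(t)\,dt\le C/\Lambda$. Therefore
$$A_{j+1}(\eta)\le C\Lambda^{-1}\big(b_j+A_j(\eta-\alpha)\big)+\epsilon_\Lambda.\tag{4.3}$$

*Step 3: a backward estimate.* Apply (2.3) to $\tilde\chi p$. For $|\xi|\ge\lambda$,
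$$\widehat{\tilde\chi w_0}=e^{-sT}S(T)-\int_0^Te^{-st}\big(i\xi\hat f+\hat H\big)\,dt.$$
By (1.7), $w(T)=0$ and $p(T)$ is a constant of modulus at most $M/\delta$. Thus $S(T)=-(\delta+r)\,p(T)\,\widehat{\tilde\chi}$, and the first term contributes $\epsilon_\Lambda$.

On $\Sigma$ we have $|e^{-st}|\le e^{(\omega+1)T}$, so $H$ again contributes $\epsilon_\Lambda$ after multiplication by $\chi_{j+1}$. For real $|\xi|\ge\lambda$ and $t\le T$, we have the sharper bound $|e^{-st}|\le Ce^{\omega t}$. Hence (4.1) and (4.2) give
$$b_{j+1}\le CA_j(\omega-\alpha)+\epsilon_\Lambda.\tag{4.4}$$

*Step 4: iteration.* The bound on $w$ gives $A_0(0)\le C$ and $b_j\le C$ for all $j$. By (4.3), $A_j(j\alpha)\le C$ for $j\le n_0$.

Put $Z_j=A_j(\omega-\alpha)+b_j$, so that $Z_{n_0}\le C$. From (4.3) and (4.4),
$$A_{j+1}(\omega-\alpha)\le C\Lambda^{-1}Z_j+\epsilon_\Lambda,\qquad Z_{j+1}\le CZ_j+\epsilon_\Lambda.$$
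Applying (4.3) and (4.4) once more gives
$$Z_{j+2}\le C\Lambda^{-1}Z_j+\epsilon_\Lambda.$$
Consequently, $\|Q_\Lambda(\chi w_0)\|_{-1}=b_J\le C\Lambda^{-m-1}$. Apply this with $2^i\Lambda$, $i\ge0$, in place of $\Lambda$, and sum over the dyadic frequency blocks to obtain the $L^2$ estimate. ∎

**Theorem 4.1.** *Let $\nu,\rho,\delta>0$ and $w_d\in\mathbb R$.*

*(i) For every $T>0$, the elements of $\mathcal N_T$ are $C^\infty$ in the open interval $(0,1)$. In particular, $H^k\cap\bigcup_T\mathcal N_T$ is meagre in $H^k(0,1)$ for every integer $k\ge0$.*

*(ii) Let $g\in L^2(0,1)$ and $M,\alpha,m>0$. If*
$$\operatorname{dist}_{L^2}\big(g,\mathcal N_T(M,\alpha)\big)=O(T^{-m})\qquad(T\to\infty),$$
*then $g\in H^{m'}_{\rm loc}(0,1)$ for every $m'<m$.*

*Proof.* (i) Each element of $\mathcal N_T$ belongs to $\mathcal N_{T+1}(M,1)$ for some $M$. Lemma 4.2, with arbitrary $m$ and $I$, shows that it is smooth. The set in question is therefore covered by the countably many sets $\{g:\|g\|_{H^{k+1}(1/4,\,3/4)}\le l\}$, $l\in\mathbb N$. Each is closed in $H^k$ and has empty interior.

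(ii) Fix $I$ and $\theta$, and apply Lemma 4.2 with the exponent $\lceil m\rceil$. For large $\Lambda$, put $T=\Lambda^{1/(1+\theta)}$ and choose $w_0\in\mathcal N_T(M,\alpha)$ with $\|g-w_0\|\le CT^{-m}$. Then
$$\|Q_\Lambda(\chi g)\|\le\|g-w_0\|+C\Lambda^{-m}\le C\Lambda^{-m/(1+\theta)}.$$
Thus $\chi g\in H^{m'}$ for $m'<m/(1+\theta)$. Since $I$ and $\theta$ are arbitrary, the assertion follows. ∎

The following example gives a lower bound at every large time.

**Example 4.1.** Let $k\ge2$ be an integer and
$$g(x)=\sum_{j\ge1}j^{-1}2^{-jk}\cos(2^jx),$$
which belongs to $H^k(0,1)$. Then for all $M,\alpha,\varepsilon>0$ and all sufficiently large $T$,
$$\operatorname{dist}_{L^2}\big(g,\mathcal N_T(M,\alpha)\big)\ge T^{-k-\varepsilon}.\tag{4.5}$$

To prove this, take $\chi$ from Lemma 4.2 with $\theta=\varepsilon/(2k)$ and $m=k+1$. Put $\Lambda=T^{1+\theta}$, and choose $j$ with $2\Lambda\le2^j<4\Lambda$. Since $\hat\chi$ decays rapidly,
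$$\widehat{\chi g}(2^j+\xi)=\tfrac12j^{-1}2^{-jk}\hat\chi(\xi)+O(\Lambda^{-k-1}),\qquad |\xi|\le1.$$
Hence $\|Q_\Lambda(\chi g)\|\ge c\Lambda^{-k}/\log\Lambda$. For every $w_0\in\mathcal N_T(M,\alpha)$, Lemma 4.2 then gives
$$\|g-w_0\|\ge\frac{c\Lambda^{-k}}{\log\Lambda}-C\Lambda^{-k-1},$$
which implies (4.5). So the exponent $k$ in Theorem 3.1(iii) cannot be replaced by a larger number, even if $M$ is increased and $\alpha>0$ is decreased.

## 5. Conclusion.

For a dense set of initial data of unrestricted size, open-loop Neumann controls improve the exponential decay of [15] to exact rest in finite time. This set is meagre, so the improvement cannot extend to all data, or to any open set of data. Under a fixed exponential bound, the change of an $H^k$ datum needed for rest at time $T$ has worst-case order $T^{-k}$, up to an arbitrarily small loss in the exponent.

We have not shown density for large data at a fixed time, and we have not realized the controls by a feedback law. Our results also do not decide whether a prescribed analytic datum, such as a nonzero constant, can be brought to rest without being changed.
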